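# From Trees to Graphs: The Sample Complexity of Classifying Smooth Bounded-Degree Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based classifiers, and their extensions to sparse pairwise dependencies, are usually analyzed by estimating each low-dimensional component. We show that classification can require polynomially fewer samples than this approach suggests. Suppose that two equally likely classes on $[0,1]^d$ are graphical models on an unknown graph of bounded degree, with potentials of bounded $\beta$-Hölder norm. Suppose that they differ in at most $s=O(d)$ potentials of at most $r$ variables each, and that the Bayes error is at most $e^{1-\Lambda}$, where $1\le\Lambda\le cs$ for a small constant $c$. With $\kappa=s/\Lambda$, we prove that order
$$
\kappa\log d+\kappa^{1+r/(4\beta)}\sqrt{\log d}+\kappa^{1+r/(2\beta)}/\Lambda
$$
samples suffice to come within a fixed small distance of the Bayes error. This many samples are also necessary if $r\ge3$, or if $r=2$ and $\Lambda\le d^{1-\alpha}$ for a fixed $\alpha>0$. In the latter case, graphs with cycles are no harder than forests. No decay of correlations is assumed. The upper bound is attained by a one-pass algorithm that runs in polynomial time for fixed $r$. It follows from a new oracle inequality for convex Lipschitz losses, which for pairwise rules requires only bounded conditional densities.

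## 1. Introduction

Let $X\in[0,1]^d$ be a vector of features, let $Y\in\{-1,+1\}$ be its label, and let $p_{-1},p_{+1}$ be the class-conditional densities. We wish to predict $Y$ from $X$ after seeing $n$ independent labeled samples. For equally likely classes, the best prediction is the sign of
$$
\ell(x)=\log\frac{p_{+1}(x)}{p_{-1}(x)} .
$$

If both classes follow forests, then $\ell$ is a sum of $O(d)$ univariate and bivariate functions. Tenzer et al. (2020) proposed to keep this form and discard the forests. Their sparse log-bivariate density classifier (SLB) estimates univariate and bivariate densities and fits a linear SVM to their logarithms. Their risk bound passes through the errors of the density estimates. For $\beta$-Hölder densities and coefficient vectors of norm at most $W$, it has order $Wd\,n^{-\beta/(2\beta+2)}$, up to logarithms.

This leaves open the question behind the method. How many samples does classification with sparse dependencies require, and does the number increase when the graphs are no longer trees?

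We answer this question for smooth graphical models of bounded degree. Let the classes differ in $s$ potentials of at most $r$ variables, and let the Bayes error be at most $e^{1-\Lambda}$. The value $\Lambda=1$ imposes no restriction. Put $\kappa=s/\Lambda$, so that $1/\kappa$ measures the information carried by an average potential. For $1\le\Lambda\le cs$ and $s=O(d)$, the minimax sample size for a fixed small excess error is
$$
n^*\asymp \kappa\log d+\kappa^{1+r/(4\beta)}\sqrt{\log d}+\frac{\kappa^{1+r/(2\beta)}}{\Lambda}. \tag{1}
$$
There is one qualification. For $r=2$, our lower bound has $\log(d/\Lambda)$ in place of $\log d$, so we obtain (1) when $\Lambda\le d^{1-\alpha}$. That lower bound uses only forests.

Estimating the potentials to within their own size takes order $\kappa^{1+r/(2\beta)}$ samples. Equation (1) is polynomially smaller when $\Lambda$ and $\kappa$ both grow polynomially in $d$. For example, take Lipschitz pairwise potentials with $s\asymp d$ and $\Lambda=\sqrt d$. Estimation calls for order $d$ samples, whereas order $d^{3/4}\sqrt{\log d}$ are necessary and sufficient for classification.

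The main difficulty is dependence. The model may have long-range correlations and several phases, so evidence from different edges cannot simply be added. The samples are also too few to estimate the model and correct for the dependence. We use an online procedure that weights each group of variables by a running test statistic computed from its own residuals.

Section 2 reviews related work, and Section 3 describes the model and the classifier. Section 4 gives an oracle inequality and then the minimax theorem. For pairwise rules, the oracle inequality needs no graphical model, only bounded conditional densities. Under that condition, and for $n\le d^2$, it allows us to compete with the SLB oracle at the univariate rate $n^{-\beta/(2\beta+1)}$, up to a logarithm. Section 5 discusses what remains open.

## 2. Background

Section 2.1 covers classifiers built from low-dimensional components. Section 2.2 covers the results on testing that are closest to ours.

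### 2.1 Bayesian Network Classifiers and Sparse Additive Rules

The tree-augmented classifiers of Friedman et al. (1997) fit trees by the method of Chow and Liu (1968) and use the fitted likelihood ratio. Fan et al. (2016) instead learn linear weights for estimated univariate log density ratios. SLB extends this idea to pairs.

One may also fit the components directly. Sparse additive and interaction models have squared estimation error of order $s\,(n^{-2\beta/(2\beta+r)}+(\log d)/n)$, under conditions on the design and in some cases up to logarithms (Koltchinskii and Yuan, 2010; Raskutti et al., 2012; Bhattacharya et al., 2024). Requiring this error to be below $\Lambda$ leads to $\kappa\log d+\kappa^{1+r/(2\beta)}$ samples.

Generalization bounds for multiple kernel learning have the same limitation. With $D$ orthonormal features per component, and component norms summing to $A$, they are at least of order $A\sqrt{D/n}$ (Cortes et al., 2010; Kakade et al., 2012; Maurer et al., 2014).

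### 2.2 Classification and Testing

A smooth function is easier to detect than to estimate (Ingster and Suslina, 2003). The first two terms of (1) have the form of the detection rates for sparse additive signals in Gaussian white noise (Ingster and Lepski, 2003; Kotekal and Gao, 2023). Sharp classification boundaries are known for sparse mean shifts, with independent noise (Ingster et al., 2009) and with Gaussian noise having a sparse precision matrix (Fan et al., 2013).

Gerber and Polyanskiy (2022) show that a batch of independent observations from a smooth density of fixed dimension can be classified without estimating the densities. The third term of (1) resembles their trade-off, with the $s$ potentials of one test point playing the role of the batch. These results do not cover non-parametric components with an unknown dependence between them.

## 3. The Residual Test Classifier

We first describe the model and show that its log-likelihood ratio is close to a linear function with a short coefficient vector. Throughout, $d\ge3$, $r\ge2$ and $\beta>0$. Let $k=\lceil\beta\rceil$. The Hölder norm $\|f\|_\beta$ is the maximum of the supremum norms of the derivatives of order at most $k-1$ and the $(\beta-k+1)$-Hölder seminorms of those of order $k-1$.

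Fix $L>0$ and $\Delta\ge r-1$. A pair $(p_{-1},p_{+1})$ belongs to $\mathcal P(d,s)$ if there are a graph $G$ on $\{1,\dots,d\}$ of maximum degree at most $\Delta$, and a set $S$ of at most $s$ cliques of size at most $r$, such that
$$
\log p_{-1}(x)=\text{const}+\sum_{T\text{ clique of }G}\psi_T(x_T),\qquad
\ell(x)=\text{const}+\sum_{e\in S}f_e(x_e),
$$
with $\|\psi_T\|_\beta\le L$ and $\|f_e\|_\beta\le L$. In this model the classes are equally likely. The graph, the set $S$ and all potentials are unknown, and $L$ need not be small.

For suitable constants, the model contains all pairs of bounded-degree forests with smooth univariate and bivariate log densities. It also contains all pairs of Bayesian networks with boundedly many parents and children per node and smooth log conditional densities.

Divide $[0,1]$ into $J$ equal intervals. Let $b(t)$ be the vector of orthonormal Legendre polynomials of degree less than $k$ on these intervals. Then $\|b(t)\|^2\le K:=k^2J$. A *block* is a nonempty set $e$ of at most $r$ indices. Define
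$$
\Phi_e(x)=\bigotimes_{i\in e}b(x_i),\qquad f_u(x)=\sum_e\langle u_e,\Phi_e(x)\rangle,\qquad D=K^r .
$$
Thus $\|\Phi_e(x)\|^2\le D$. We write $\|u\|^2=\sum_e\|u_e\|^2$.

**Lemma 1.** *Let $(p_{-1},p_{+1})\in\mathcal P(d,s)$ and $\gamma=-\log\int\sqrt{p_{-1}p_{+1}}$. There is a vector $u$ supported on $S$ such that*
$$
\|u\|^2\le C\gamma,\qquad \mathbb E|\ell(X)-f_u(X)|\le C\big(sJ^{-2\beta}+\sqrt s\,J^{-\beta}\big),
$$
*where $C$ depends only on $r,\Delta,\beta,L$.*

It therefore suffices to compete with sparse functions $f_u$. Let $\phi$ be a convex, 1-Lipschitz loss, such as the hinge or logistic loss, and let $\phi'$ be a subgradient.

> **Algorithm 1: The Residual Test Classifier**
>
> **Input:** Samples $(X_t,Y_t)_{t\le n}$, a loss $\phi$, a resolution $J$ and a radius $A\ge0$.
>
> **Step 1:** Set $\eta=\sqrt{(\log d)/n}$, $\;q=(D/\log d)^{1/4}$, $\;\tau=A(1+q)$ and $\rho_0=\sqrt{nD}$. For every block set $\theta_e=0$, $\rho_e=\rho_0$ and $w_e=1$.
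>
> **Step 2:** For $t=1,\dots,n$, define
> $$a_e(x)=\frac{\langle\theta_e,\Phi_e(x)\rangle}{\rho_e},\qquad I_e(x)=\mathbf 1\{|a_e(x)|\le1/\eta\},\qquad g_t(x)=\tau\,\frac{\sum_e w_ea_e(x)I_e(x)}{1+\sum_e w_e}.$$
> Compute the residual $\zeta_t=-Y_t\phi'(Y_tg_t(X_t))$ and the vectors $\xi_{t,e}=\zeta_tI_e(X_t)\Phi_e(X_t)$. Update simultaneously
> $$w_e\leftarrow w_e\exp\big(\eta\langle\theta_e,\xi_{t,e}\rangle/\rho_e\big),\qquad \rho_e^2\leftarrow\rho_e^2+2\langle\theta_e,\xi_{t,e}\rangle,\qquad\theta_e\leftarrow\theta_e+\xi_{t,e}.$$
>
> **Output:** The score $\widehat g=n^{-1}\sum_tg_t$ and the classifier $\operatorname{sign}(\widehat g)$.

Training takes $O(nd^rD)$ operations, as does evaluating $\widehat g$ at a point. After round $t$, the state satisfies
$$
\rho_e^2-\rho_0^2=\|\theta_e\|^2-\sum_{j\le t}\|\xi_{j,e}\|^2=\sum_{j\ne j'}\langle\xi_{j,e},\xi_{j',e}\rangle. \tag{2}
$$
In particular, $\rho_e\ge\|\theta_e\|$ always, and $\rho_e>0$ at the start of each round.

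The right side of (2) is a statistic for testing whether the variables in $e$ still predict the residual. Its diagonal is removed, as in the kernel two-sample test (Gretton et al., 2012). Blocks for which it grows gain weight.

Exponential weights and the averaging of online predictors are standard (Cesa-Bianchi et al., 2004; Cesa-Bianchi and Lugosi, 2006). Hoi et al. (2013) combine kernel Perceptrons by exponential weights. The improvement here comes from the normalization by $\rho_e$ and from a stochastic analysis of (2).

## 4. Theoretical Analysis

Write $R_\phi(f)=\mathbb E\,\phi(Yf(X))$, and let $R_{01}(f)$ be the error probability of $\operatorname{sign}(f)$. Until Section 4.2, the law of $(X,Y)$ is restricted only by the following two assumptions, in which $B\ge1$.

**Assumption 1.** For every block $e$, the density of $X_e$ is at most $B$.

**Assumption 2** (for a set $S$ of blocks). There are functions $Z_e,Z'_e$ of $(X,Y)$, with $\Phi_e(X)=Z_e+Z_e'$ for $e\in S$, such that
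$$
\mathbb E\Big(\sum_{e\in S}\langle u_e,Z_e\rangle\Big)^2\le B\|u\|^2\ \text{ for all }u,\qquad \mathbb E\|Z'_e\|^2\le B\sqrt D .
$$

The parts $Z'_e$ may be arbitrarily correlated, which is what permits long-range dependence. The next lemma verifies the assumptions in the cases of interest. All proofs are in the appendix.

**Lemma 2.**

*(a) Let $r=2$. Suppose that in each class the variables can be ordered so that the density of each variable given its predecessors is at most $M$. Then both assumptions hold, for every $S$, with $B=4M^2$.*

*(b) For a pair in $\mathcal P(d,s)$, both assumptions hold for its set $S$, with $B$ depending only on $r,\Delta,\beta,L$.*

**Remark 1.** Part (a) requires no smoothness, sparsity or conditional independence, and the orderings need not be known. It covers every Bayesian network with bounded conditional densities. In particular, it covers forests of any degree whose univariate and bivariate densities lie in $[p_{\min},p_{\max}]$, with $M=p_{\max}/p_{\min}$.

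### 4.1 Convergence to the Oracle Risk

Evaluate $\theta_e$ and $\rho_e$ after the last round, write $\theta_S=(\theta_e)_{e\in S}$, and define
$$
H=\max_e(\rho_e-\rho_0)_+,\qquad 
\Psi^2=\frac{\sqrt{D\log d}+\log d}{n}+\sqrt{\frac{D}{sn}} .
$$
The first lemma shows that when some test statistic is large, the scores are correlated with the residuals.

**Lemma 3.** *Under Assumption 1,*
$$
\sum_{t=1}^n\mathbb E[\zeta_tg_t(X_t)]\ge\tau\,\mathbb EH-\tau(r+B)\sqrt{n\log d}.
$$

The second shows that when all the statistics are small, no sparse function is strongly correlated with the residuals.

**Lemma 4.** *Let $n\ge\sqrt{D\log d}$. Under Assumptions 1 and 2, with $|S|\le s$,*
$$
\|\mathbb E\theta_S\|\le\sqrt s\,\big((1+q)\,\mathbb EH+Cn\Psi\big),
$$
*where $C$ depends only on $B$.*

The terms involving $H$ cancel when the lemmas are combined.

**Theorem 1.** *Let $\phi$ be convex and 1-Lipschitz, let $n\ge\sqrt{D\log d}$, and suppose that Assumption 1 holds. Let $S$ be any set of at most $s$ blocks satisfying Assumption 2. For every $u$ supported on $S$ with $\sqrt s\,\|u\|\le A$,*
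$$
\mathbb ER_\phi(\widehat g)\le R_\phi(f_u)+CA\left(\frac{\sqrt{D\log d}+\log d}{n}+\sqrt{\frac D{sn}}\right)^{1/2},
$$
*where $C$ depends only on $r$ and $B$.*

**Remark 2.** The remainder is of smaller order than $A\sqrt{D/n}$ whenever $D\gg\log d$ and $n\ll sD$. No such improvement is possible without assumptions on $X$.

To see this, take $r=2$, $k=1$ and $K$ even. Take $s$ disjoint pairs, an $s\times s$ Hadamard matrix $(\mathsf h_{je})$, and an integer $A^2\le s$. For each cell of a $(K/2)\times(K/2)$ grid and each $j\le A^2$, choose a point whose pair $e$ lies in the left or right half of that cell, according to the sign $\mathsf h_{je}$. Given labels $y_j$ for the points of a cell, let component $e$ equal $\pm s^{-1}\sum_jy_j\mathsf h_{je}$ on its two halves. The resulting $f_u$ has $\sqrt s\|u\|=A$ and zero hinge loss at all $A^2D/4$ points. With random labels, a small excess hinge risk therefore requires order $A^2D$ samples.

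We next apply Theorem 1 to the oracle of Tenzer et al. (2020). Let $T_o(x)$ list the univariate and bivariate log densities of both classes, together with the constant 1.

**Corollary 1.** *Suppose that the condition of Lemma 2(a) holds and that all these log densities have Hölder norm at most $L$. Let $\phi$ be the hinge loss and put $\nu=\min\{n,\sqrt{sn}\}$. Given $s$ and $W$, one can choose $J$ and $A$ so that, for every $w$ with at most $s$ nonzero entries and $\|w\|\le W$,*
$$
\mathbb ER_\phi(\widehat g)\le R_\phi(w^{\mathsf T}T_o)+CW\sqrt{s\log d}\;\nu^{-\beta/(2\beta+1)},
$$
*where $C$ depends only on $M,\beta,L$.*

If all features are allowed and $n\le d^2$, the remainder has order $Wd\sqrt{\log d}\,n^{-\beta/(2\beta+1)}$. Bivariate features are then used at the rate of univariate estimation.

### 4.2 The Minimax Sample Size

Let $R^*=\frac12\int\min(p_{-1},p_{+1})$ be the Bayes error. Let $n^*$ be the least $n\ge1$ for which some learning rule has expected error at most $R^*+\varepsilon$ on every pair in $\mathcal P(d,s)$ with $R^*\le e^{1-\Lambda}$. With $\kappa=s/\Lambda$, put
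$$
\mathcal N(\lambda)=\kappa\lambda+\kappa^{1+r/(4\beta)}\sqrt\lambda+\kappa^{1+r/(2\beta)}/\Lambda .
$$

**Theorem 2.** *Fix $r\ge2$, $\Delta\ge r-1$, $\beta>0$, $L>0$ and $0<\varepsilon\le1/8$. There are $c,C>0$, depending only on these five quantities, such that the following hold.*

*(a) If $1\le\Lambda\le s$, then $n^*\le C\,\mathcal N(\log d)$. This is achieved by Algorithm 1 with the logistic loss, $A\asymp\sqrt\kappa$ and $J\asymp\kappa^{1/(2\beta)}$.*

*(b) If $1\le\Lambda\le cs$ and $s\le2^\Delta d$, then $n^*\ge c\,\mathcal N\big(\log(d^{r-1}/\Lambda)\big)$. This holds even if $p_{-1}$ is known to be uniform and the cliques in $S$ are known to be disjoint.*

The graph has at most $2^\Delta d$ nonempty cliques, so the upper limit on $s$ excludes no models. The two bounds match for $r\ge3$, and for $r=2$ when $\Lambda\le d^{1-\alpha}$ with $\alpha>0$ fixed. For $r=2$ the densities in (b) are forests. In the matching range, restricting the model to forests therefore changes $n^*$ by at most a constant factor.

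**Remark 3.** The tuning depends on $s$ and $\Lambda$ only through $\kappa$, and the proof permits rounding $\kappa$ up to a power of two. One may run the resulting $O(\log n)$ candidates and select one on $n$ further samples. By Hoeffding's inequality, this adds $O(\sqrt{(\log\log n)/n})$ to the error. Thus $s$ and $\Lambda$ need not be known.

## 5. Discussion

Theorem 2 separates the costs of classification. The first two terms of (1) have the order needed to detect a typical informative block among all candidates. The third is the cost of learning the shapes of the potentials well enough for their errors to average out in one test point. Once $\Lambda\gtrsim\kappa^{r/(4\beta)}$, detection is the dominant cost.

Several questions remain. For $r=2$ and $\Lambda=d^{1-o(1)}$, our bounds differ by a factor of order at most $\log d/\log(d/\Lambda)$. Forests of unbounded degree are covered by Theorem 1, through Remark 1, but not by Theorem 2, because Lemma 1 uses bounded degree. We have not determined the optimal dependence on $\varepsilon$, $\Delta$ or $L$. Finally, the results are theoretical, and we have not compared the classifier with SLB on data.

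## Appendix A. Proofs

Let $\Pi$ be the orthogonal projection, under Lebesgue measure, onto tensor products of the piecewise polynomials. Constants belong to their span, so $\Pi$ maps functions of $x_e$ to functions of $x_e$. Taylor's theorem on each cell gives, for functions of at most $r$ variables,
$$
\|f-\Pi f\|_\infty\le C\|f\|_\beta J^{-\beta}. \tag{3}
$$

We use two facts about a pair in $\mathcal P(d,s)$. They hold under each density $p^{(t)}\propto p_{-1}e^{t\ell}$ with $0\le t\le1$, and hence under both classes.

**(F1)** There is a constant $M$ such that the conditional density of any set of at most $r(\Delta+1)$ variables, given all others, lies in $[1/M,M]$ and has Hölder norm at most $M$. Indeed, only boundedly many potentials involve these variables. Their marginal density also lies in $[1/M,M]$.

**(F2)** Greedy coloring partitions $S$ into a bounded number $\chi$ of groups, each consisting of disjoint and non-adjacent cliques. No clique of $G$ meets two members of one group. Given the variables outside a group, its vectors $X_e$ are therefore independent, each following its conditional law given $X_{-e}$.

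**Proof of Lemma 1.** We may assume that $S$ is nonempty. Take the orthogonal ANOVA decomposition $\ell=\ell_\emptyset+\sum_{T\ne\emptyset}\ell_T$ under Lebesgue measure. Only subsets of members of $S$ occur. Assign each nonempty such $T$ to one $e\in S$ containing it, and let $\ell^e$ be the sum of the terms assigned to $e$. Put $V=\sum_e\|\ell^e\|_2^2$.

We first bound $V$. Given the variables outside a group $S'$, the function $\ell$ is a sum of independent terms, one for each $e\in S'$. Hence, under $p^{(t)}$,
$$
\operatorname{Var}(\ell)\ge\sum_{e\in S'}\mathbb E\operatorname{Var}(\ell\mid X_{-e})
\ge M^{-2}\sum_{e\in S'}\ \sum_{T\cap e\ne\emptyset}\|\ell_T\|_2^2\ge M^{-2}\sum_{e\in S'}\|\ell^e\|_2^2 .
$$
The middle step uses (F1) twice. We first replace the conditional law of $X_e$ by the uniform law. The resulting variance depends only on the neighbors of $e$, whose law we then also replace by the uniform law. Choosing the best group gives $\operatorname{Var}(\ell)\ge V/(\chi M^2)$.

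The function $F(t)=\log\int p_{-1}e^{t\ell}$ vanishes at 0 and 1, and $F''(t)$ is this variance. Therefore
$$
\gamma=-F(1/2)\ge V/(8\chi M^2).
$$

Next we bound the constant term. The mean of $\ell$ is nonnegative under $p_{+1}$ and nonpositive under $p_{-1}$. By (F1), each mean is within $\sqrt M\sum_e\|\ell^e\|_2\le\sqrt{M|S|V}$ of $\ell_\emptyset$. Thus $\ell_\emptyset^2\le M|S|V$. Let $u_e$ be the coefficient vector of $\ell_\emptyset/|S|+\Pi\ell^e$. Then $f_u=\Pi\ell$ and $\|u\|^2\le(M+1)V\le C\gamma$.

Finally, $\ell-f_u=\sum_e(f_e-\Pi f_e)$, and each summand is bounded by $CJ^{-\beta}$. Let $p_e$ be the conditional density of $X_e$ given $(X_{-e},Y)$. By orthogonality, (F1) and (3),
$$
\Big|\int(f_e-\Pi f_e)\,p_e\Big|=\Big|\int(f_e-\Pi f_e)(p_e-\Pi p_e)\Big|\le CJ^{-2\beta}.
$$
By (F2), the sum over one group has conditional mean at most $CsJ^{-2\beta}$ in absolute value, and conditional variance at most $CsJ^{-2\beta}$. Summing over the groups completes the proof. ∎

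**Proof of Lemma 2.** (a) It suffices to work within one class, with the variables relabeled in the given order. Successive conditioning shows that univariate and bivariate densities are at most $M^2$.

Put $m_i=\mathbb E[b(X_i)\mid X_{<i}]$ and $z_i=b(X_i)-m_i$. Bessel's inequality gives $\|m_i\|^2\le M$. Also $\mathbb E\|z_i\|^2\le K$, and for every $v$ determined by $X_{<i}$,
$$
\mathbb E[\langle v,z_i\rangle^2\mid X_{<i}]\le M\|v\|^2. \tag{4}
$$
For a singleton take $Z_e=z_i$ and $Z_e'=m_i$. For a pair $i<j$ take $Z_e=z_i\otimes z_j$, so that $Z'_e=m_i\otimes b(X_j)+z_i\otimes m_j$. In both cases $\mathbb E\|Z_e'\|^2\le4MK=4M\sqrt D$.

Regard $u_{ij}$ as a matrix and put $v_j=\sum_{i<j}u_{ij}^{\mathsf T}z_i$. The $z_i$ are martingale differences. Using their orthogonality and (4), first in $j$ and then in $i$, we obtain
$$
\mathbb E\Big(\sum_j\langle v_j,z_j\rangle\Big)^2\le M\sum_j\mathbb E\|v_j\|^2\le M^2\sum_{i<j}\|u_{ij}\|^2 .
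$$
The sum over singletons has second moment at most $M\sum_i\|u_i\|^2$. Combining the two bounds proves (a).

(b) Assumption 1 follows from (F1). Take $Z_e'=\mathbb E[\Phi_e(X)\mid X_{-e},Y]$, so that $\|Z'_e\|^2\le M$ by Bessel's inequality. Within each group the $Z_e$ are conditionally independent and centered. Cauchy–Schwarz over the groups gives $\mathbb E(\sum_e\langle u_e,Z_e\rangle)^2\le\chi M\|u\|^2$. ∎

In the next three proofs, $\mathbb E_t$ and $\mathbb P_t$ are conditional on the first $t-1$ samples. Assumption 1, orthonormality, the bound $\rho_e\ge\|\theta_e\|$ and Chebyshev's inequality give
$$
\mathbb E\langle v,\Phi_e(X)\rangle^2\le B\|v\|^2,\qquad \mathbb E_ta_e(X_t)^2\le B,\qquad \mathbb P_t(I_e(X_t)=0)\le B\eta^2. \tag{5}
$$
Note also that $|\zeta_t|\le1$.

**Proof of Lemma 3.** We may assume that $\tau>0$. Let $\Omega_t=1+\sum_ew_e$ after round $t$, so that $\Omega_0\le d^r$. In round $t$, put $\pi_e=w_e/\Omega_{t-1}$ and $h_e=\zeta_ta_e(X_t)I_e(X_t)$. Since $|\eta h_e|\le1$,
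$$
\log\frac{\Omega_t}{\Omega_{t-1}}\le\eta\sum_e\pi_eh_e+\eta^2\sum_e\pi_eh_e^2 .
$$
The first sum equals $\zeta_tg_t(X_t)/\tau$. By (5), the second has expectation at most $B$. Hence
$$
\mathbb E\log\Omega_n\le(r+B)\log d+\frac\eta\tau\sum_t\mathbb E[\zeta_tg_t(X_t)].
$$
In each round, $\rho_e$ becomes $\sqrt{\rho_e^2+2\rho_eh_e}\le\rho_e+h_e$, while $\log w_e$ increases by $\eta h_e$. At the end, therefore, $\eta(\rho_e-\rho_0)\le\log w_e$. Since $\Omega_n\ge\max\{1,\max_ew_e\}$, we have $\eta H\le\log\Omega_n$. The claim follows. ∎

**Proof of Lemma 4.** All vectors in this proof are concatenated over $e\in S$.

*Splitting the spectrum.* Let $\Sigma=\mathbb E\Phi\Phi^{\mathsf T}$. Let $P$ project onto its eigenspaces with eigenvalues above $4B$, and put $Q=I-P$. Assumption 2 gives $\Sigma\preceq2BI+2\mathbb EZ'Z'^{\mathsf T}$. Thus
$$
\operatorname{tr}(P\Sigma)\le2B\operatorname{rank}P+2Bs\sqrt D\le\tfrac12\operatorname{tr}(P\Sigma)+2Bs\sqrt D .
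$$
We conclude that $\operatorname{tr}(P\Sigma)\le4Bs\sqrt D$ and $Q\Sigma Q\preceq4BI$.

*The omitted updates.* Write $\xi_t=\zeta_t\Phi(X_t)-o_t$, where $o_{t,e}=\zeta_t(1-I_e(X_t))\Phi_e(X_t)$. By (5) and Cauchy–Schwarz, $|\mathbb E_t\langle v,o_{t,e}\rangle|\le B\eta\|v\|$ for every $v$. Hence
$$
\|\mathbb E_to_t\|\le B\eta\sqrt s,\qquad \mathbb E_t\|o_t\|^2\le BsD\eta^2. \tag{6}
$$
Put $\mu_t=\mathbb E_t\xi_t$. Combining (6) with the two spectral bounds gives
$$
\|Q\mu_t\|\le\Gamma:=2\sqrt B+B\eta\sqrt s,\qquad \mathbb E\|P\xi_t\|^2\le8Bs\sqrt D+2BsD\eta^2. \tag{7}
$$

*Removing the noise.* Let $d_t=Q(\xi_t-\mu_t)$ and $N_t=\sum_{j\le t}d_j$. This is a martingale with $\mathbb E\|N_t\|^2\le nsD$. Set
$$
v=\theta_S-N_n=P\theta_S+\sum_tQ\mu_t .
$$
Then $\mathbb Ev=\mathbb E\theta_S$ and $|\langle v,N_n\rangle|\le n\Gamma\|N_n\|$. By (2),
$$
\|v\|^2=\sum_{e\in S}(\rho_e^2-\rho_0^2)+\sum_t\|\xi_t\|^2-\|N_n\|^2-2\langle v,N_n\rangle .
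$$
The two middle terms nearly cancel. Indeed,
$$
\|N_n\|^2=\sum_t\|d_t\|^2+2\sum_t\langle N_{t-1},d_t\rangle,\qquad
\|Q\xi_t\|^2-\|d_t\|^2\le2\langle Q\xi_t,Q\mu_t\rangle\le2\Gamma\sqrt{sD}.
$$
It follows that $\|v\|^2\le s(2\rho_0H+H^2)+\mathcal E$, where
$$
\mathcal E=\sum_t\|P\xi_t\|^2+2n\Gamma\sqrt{sD}+2\Big|\sum_t\langle N_{t-1},d_t\rangle\Big|+2n\Gamma\|N_n\| .
$$

*Bounding the remainder.* By (5) and Cauchy–Schwarz over the blocks,
$$
\mathbb E_t\langle N_{t-1},d_t\rangle^2\le\mathbb E_t\langle N_{t-1},\xi_t\rangle^2\le Bs\|N_{t-1}\|^2 .
$$
The martingale sum in $\mathcal E$ thus has second moment at most $Bn^2s^2D$. Together with (7), this yields
$$
\mathbb E\mathcal E\le C\big(ns\sqrt{D\log d}+sD\log d+n^{3/2}\sqrt{sD}\big)\le Cn^2s\Psi^2,
$$
where the last step uses $n\ge\sqrt{D\log d}$.

Finally, $\sqrt{2\rho_0H+H^2}\le(1+q)H+\rho_0/(2q)$, and $\rho_0/q=\sqrt n\,(D\log d)^{1/4}\le n\Psi$. Since $\|\mathbb E\theta_S\|\le\mathbb E\|v\|$, the lemma follows. ∎

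**Proof of Theorem 1.** By convexity,
$$
\phi(Y_tg_t(X_t))-\phi(Y_tf_u(X_t))\le\zeta_t\big(f_u(X_t)-g_t(X_t)\big).
$$
The function $g_t$ is independent of sample $t$, and $\zeta_tf_u(X_t)=\langle u,\xi_t+o_t\rangle$. Jensen's inequality and (6) give
$$
n\big(\mathbb ER_\phi(\widehat g)-R_\phi(f_u)\big)\le\|u\|\,\|\mathbb E\theta_S\|+AB\sqrt{n\log d}-\sum_t\mathbb E[\zeta_tg_t(X_t)].
$$
By Lemma 4, the first term is at most $\tau\mathbb EH+CAn\Psi$. Applying Lemma 3 to the last term cancels $\tau\mathbb EH$. What remains is at most $CAn\Psi$, because $(1+q)\sqrt{n\log d}\le2n\Psi$. ∎

**Proof of Corollary 1.** Attach the constant feature to the block $\{1\}$. Each block then carries at most three entries of $w$. Thus $\Pi(w^{\mathsf T}T_o)=f_u$, where $u$ has at most $s$ nonzero blocks and $\|u\|\le CW$. By (3), the projection changes the risk by at most $CW\sqrt s\,J^{-\beta}$.

Take $J=\lceil\nu^{1/(2\beta+1)}\rceil$. If $K\log d\le\nu$, apply Theorem 1 with $A=CW\sqrt s$ and use $\Psi^2\le3K(\log d)/\nu$. Otherwise take $A=0$, so that $\widehat g=0$. Its excess risk is at most $\|w^{\mathsf T}T_o\|_\infty\le CW\sqrt s$, which in this case is within the claimed bound. ∎

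**Proof of Theorem 2(a).** By Cauchy–Schwarz,
$$
e^{-2\gamma}\le\int\min(p_{-1},p_{+1})\int\max(p_{-1},p_{+1})\le4e^{1-\Lambda}.
$$
Hence $\max\{\gamma,1\}\ge\Lambda/5$. Put $\gamma_0=\log(8/\varepsilon^2)$ and $a=\gamma_0/\max\{\gamma,\gamma_0\}$. Then $a\le5\gamma_0/\Lambda$ and $a\gamma\le\gamma_0$.

Let $\phi(z)=\log(1+e^{-z})$, whose risk is minimized by $\ell$. If $a<1$, the inequality $\log(1+x)\le\sqrt x$ and Jensen's inequality give
$$
R_\phi(a\ell)\le\mathbb Ee^{-aY\ell(X)/2}\le\big(\mathbb Ee^{-Y\ell(X)/2}\big)^a=e^{-a\gamma}=\varepsilon^2/8 .
$$
So $R_\phi(a\ell)-R_\phi(\ell)\le\varepsilon^2/8$ whether $a<1$ or $a=1$.

Take $u$ from Lemma 1 with $J=\lceil(C_1\kappa)^{1/(2\beta)}\rceil$. For $C_1$ large enough,
$$
|R_\phi(f_{au})-R_\phi(a\ell)|\le\frac{C\gamma_0}{\Lambda}\Big(\frac\Lambda{C_1}+\sqrt{\frac\Lambda{C_1}}\Big)\le\frac{\varepsilon^2}8 .
$$
Moreover, $s\|au\|^2\le Csa^2\gamma\le C\gamma_0^2\kappa$. We may therefore apply Theorem 1, through Lemma 2(b), with $A\asymp\sqrt\kappa$ and $D\asymp\kappa^{r/(2\beta)}$. Its condition on $n$ holds, and its remainder is at most $\varepsilon^2/4$, once
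$$
n\ge C\big(\kappa\log d+\kappa\sqrt{D\log d}+\kappa^2D/s\big).
$$
The right side has order $\mathcal N(\log d)$. For such $n$, the expected excess logistic risk is at most $\varepsilon^2/2$.

The excess logistic risk of a score is the mean Kullback–Leibler divergence between the true and fitted label probabilities. Its excess classification error is at most twice their mean absolute difference. Pinsker's inequality thus gives $R_{01}(g)-R^*\le\sqrt{2(R_\phi(g)-R_\phi(\ell))}$. Taking expectations and applying Jensen's inequality completes the proof. ∎

**Proof of Theorem 2(b).** We combine Ingster's random-sign construction with the chain rule for predictive divergence (see Yang and Barron, 1999). For $r=2$, the second moment calculation is related to those for the broken sample problem (Bai and Hsing, 2005; Jiao et al., 2025).

*The prior.* Take $r$ disjoint sets of $N=\lfloor d/r\rfloor$ indices. Put $m=\min\{s,\lfloor N/2\rfloor\}$ and $\delta^2=16\Lambda/m$. When $c$ is small, $d$ is large, $m\asymp s$, and $\delta^2\asymp1/\kappa$ is as small as we wish.

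Choose uniformly a family of $m$ disjoint blocks, each having one index in each of the $r$ sets. Fix a smooth function $b_0$ with compact support in $(0,1)$, $\int b_0=0$ and $\int b_0^2=1$. With independent uniform signs $\sigma_{e,a}$, define for each chosen block
$$
h_e(x_e)=\delta\sum_{a\in\{1,\dots,J_0\}^e}\sigma_{e,a}\prod_{i\in e}b_0(J_0x_i-a_i+1),\qquad J_0=\lfloor c_0\delta^{-1/\beta}\rfloor .
$$
Let $\omega$ denote the blocks and signs. Set $p_{-1}=1$ and $p_{+1}=p_\omega:=\prod_e(1+h_e)$.

Each $h_e$ integrates to zero in each of its variables. It satisfies $\|h_e\|_2=\delta$ and $\|h_e\|_\beta\le C\delta J_0^\beta$. Choosing first $c_0$ and then $c$ small ensures that $J_0\ge1$, $|h_e|\le1/2$ and $\|\log(1+h_e)\|_\beta\le L$. Since $\sqrt{1+h}\le1+h/2-h^2/16$ for $|h|\le1/2$,
$$
R^*\le\tfrac12\int\sqrt{p_\omega}\le\tfrac12e^{-\Lambda}<\tfrac14 .
$$
Every such pair is therefore admissible. Put $D_0=J_0^r\asymp\kappa^{r/(2\beta)}$.

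*Reduction to a divergence.* A training set can be simulated from $n$ samples of $p_\omega$, so we give these to the learner. Let $\mathcal K_j$ be the Kullback–Leibler divergence of $\mathbb E_\omega p_\omega^{\otimes j}$ from the uniform density.

By the chain rule, $\mathcal K_{j+1}-\mathcal K_j$ is the expected divergence, from the uniform density, of the predictive density after $j$ samples. These increments are nonnegative. They are also nondecreasing, by exchangeability and convexity. Thus $\mathcal K_{n+1}-\mathcal K_n\le\mathcal K_{2n}/n$. By Pinsker's inequality, the average error of any rule is at least
$$
\tfrac12\Big(1-\sqrt{\mathcal K_{2n}/(2n)}\Big).
$$
If $\mathcal K_{2n}/n\le1/8$, this is at least $3/8>R^*+\varepsilon$. Since extra samples can be ignored, it follows that $n^*>n$.

*The second moment.* For independent draws $\omega,\omega'$, Jensen's inequality gives
$$
\mathcal K_{2n}\le\log\mathbb E\Big(\int p_\omega p_{\omega'}\Big)^{2n}.
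$$
Call a nonempty set of indices *closed* if it is both a union of blocks of $\omega$ and a union of blocks of $\omega'$. The minimal closed sets are disjoint, and every closed set is a union of them. On expanding the product $p_\omega p_{\omega'}$, every term that covers some index exactly once has integral zero. Therefore
$$
\int p_\omega p_{\omega'}=\prod_{V\text{ minimal closed}}(1+t_V),\qquad t_V=\int\prod_{e\subset V}h_e\prod_{e'\subset V}h'_{e'} .
$$
Given the two families of blocks, the $t_V$ are independent.

Suppose that $V$ contains $l$ blocks of each family. By Cauchy–Schwarz, $t_V$ is a linear functional of any one $h_e$, with $L^2$ norm at most $\delta^{2l-1}$. Hence $|t_V|\le\delta^{2l}$. Also, given all other signs, $t_V$ is a Rademacher sum whose squared coefficients total at most $\delta^{4l}/D_0$. Put
$$
z=\min\{2n\delta^2,\ 2n^2\delta^4/D_0\}.
$$
Averaging over the signs gives
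$$
\mathbb E(1+t_V)^{2n}\le\mathbb Ee^{2nt_V}\le e^{z\delta^{2l-2}}\le1+\delta^{2l-2}e^z. \tag{8}
$$
There are at most $m$ minimal closed sets, so
$$
\mathcal K_{2n}\le mz. \tag{9}
$$

For a second bound we count closed sets. Write $(m)_l$ for the falling factorial. Fix sizes $l_1,\dots,l_j\ge1$ with sum $l\le m$. There are $(m)_l/\prod_il_i!$ ordered choices of disjoint subfamilies of $\omega'$ with these sizes. The indices of the $i$-th subfamily can be partitioned into admissible blocks in $(l_i!)^{r-1}$ ways. The family $\omega$ contains $l$ prescribed disjoint blocks with probability $(m)_l/(N)_l^r$.

The expected number of ordered $j$-tuples of distinct minimal closed sets with these sizes is thus at most
$$
\Big(\frac{(m)_l}{(N)_l}\Big)^2\Big(\frac{\prod_il_i!}{(N)_l}\Big)^{r-2}\le p^j,\qquad p:=\Big(\frac mN\Big)^2\Big(\frac2N\Big)^{r-2}.
$$
Here we used that $(N)_l/\prod_il_i!$ is a product of $j$ binomial coefficients, each at least $N/2$. Expanding the product of the final bounds in (8), and using $\delta^2\le1/2$, we get
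$$
\mathcal K_{2n}\le\log\sum_{j\ge0}\frac1{j!}\Big(pe^z\sum_{l\ge1}\delta^{2l-2}\Big)^j\le2pe^z. \tag{10}
$$

*Conclusion.* By (9), $\mathcal K_{2n}/n\le2mn\delta^4/D_0$. Therefore
$$
n^*>\frac{D_0}{16m\delta^4}\asymp\frac{\kappa^{1+r/(2\beta)}}{\Lambda}.
$$
Next let $\lambda=\log(d^{r-1}/\Lambda)$, which is large when $c$ is small, and take
$$
n=\big\lfloor\delta^{-2}\max\{\lambda/4,\ \sqrt{D_0\lambda}/2\}\big\rfloor .
$$
Then $n\ge\delta^{-2}$ and $z\le\lambda/2$. Also $p\delta^2\le C\Lambda/d^{r-1}=Ce^{-\lambda}$. By (10), $\mathcal K_{2n}/n\le Ce^{-\lambda/2}\le1/8$. Hence $n^*$ exceeds this $n$, which has order $\kappa\lambda+\kappa^{1+r/(4\beta)}\sqrt\lambda$. Combining the two lower bounds proves the theorem. ∎
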